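\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Disc}{\operatorname{Disc}}
\newcommand{\DE}{\operatorname{Disc\text{-}Err}}
\newcommand{\PA}{\operatorname{Poly\text{-}Approx}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ex}{\operatorname{ex}}
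\newcommand{\OPT}{\mathrm{OPT}}

\title{Sample-Optimal Agnostic Learning of Univariate Densities\\ Under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many users a non-interactive $\eps$-locally differentially private (LDP) algorithm needs to agnostically learn piecewise polynomial densities. For $s$ pieces of degree $d$, accuracy $\alpha$ and a grid of $D$ bins, the answer is
\[
\Theta\left(\frac{s^2(d+1)\bigl(d+\log\min\{1/\alpha,D/k\}\bigr)}{\eps^2\alpha^2}\,\log\frac Dk\right),\qquad k=s(d+1),
\]
whenever $s$, $1/\alpha$ and $D/k$ exceed a constant. The previous bound, due to Afzali, Ashtiani and Sabato, grows as $\log^3D$ and has agnostic factor $10$. Our learner runs in polynomial time and has factor $2+\gamma$ for any fixed $\gamma>0$; factors below $2$ are impossible even without privacy. The same gains carry over to Gaussian and log-concave mixtures. The main tool is a procedure that cuts an ordered domain into intervals of small mass, using dyadic counts that are too noisy to be accurate simultaneously.
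\end{abstract}

\section{Introduction}

A density estimator receives independent samples from an unknown distribution $P$ and must return a distribution close to $P$ in total variation distance. This is possible only relative to a model class $\cF$. Since models are rarely exact, one asks for an \emph{agnostic} guarantee: the error should be at most a constant times the distance from $P$ to $\cF$, plus a small additive term. On the real line, one algorithm can serve many classes, because Gaussian mixtures, log-concave mixtures and other common families are close to piecewise polynomials \cite{CDSS14a,ADLS17}.

Under \emph{local differential privacy} \cite{KLNRS11,DJW18}, each sample stays with its owner, who releases only a randomized report. We study non-interactive protocols, where no report depends on another. Afzali, Ashtiani and Sabato \cite{AAS26} recently gave the first sample-efficient agnostic learner for piecewise polynomials in this model. On a grid of $D$ bins, its sample size is proportional to $\log^3D$. Their lower bound has a single logarithm. The gap matters because $\log D$ is the number of bits in a sample, and it is the only way in which the range and precision of the data affect the cost. Their agnostic factor is $10$, while $2$ is the limit without privacy. We are led to ask:
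\begin{quote}
What is the exact sample complexity of this problem? Can a polynomial-time learner attain it with an agnostic factor close to $2$?
\end{quote}

\paragraph{Summary of our contribution}
We settle both questions. We give a polynomial-time non-interactive learner with factor $2+\gamma$ whose sample size is linear in $\log D$. We prove a lower bound that matches it in the number of pieces, the degree, the accuracy, the privacy level and the grid size.

\paragraph{Paper organization}
Section~\ref{sec:setting} fixes the model, Section~\ref{sec:results} summarizes the results, and Section~\ref{sec:related} reviews earlier work. After the preliminaries in Section~\ref{sec:prelim}, Section~\ref{sec:partition} gives the partitioning procedure and Section~\ref{sec:learner} gives the learner. Section~\ref{sec:mixtures} treats mixtures. The appendices contain all proofs, with the lower bound in Appendix~\ref{app:lower}.

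\section{Locally private agnostic learning}\label{sec:setting}

We use the framework of \cite{AAS26}. Throughout, $\eps\in(0,1]$ and $\|\cdot\|_1$ is the $L_1$ norm of a function or signed measure, so that $d_{\mathrm{TV}}(P,Q)=\frac12\|P-Q\|_1$.

\begin{definition}[Non-interactive LDP]
A randomized map $\mathcal M$ is an $\eps$-local randomizer if $\Pr[\mathcal M(x)\in E]\le e^\eps\Pr[\mathcal M(x')\in E]$ for all inputs $x,x'$ and events $E$. An algorithm is non-interactive $\eps$-LDP if it sees only $\mathcal M_1(x_1),\dots,\mathcal M_n(x_n)$, for $\eps$-local randomizers that are fixed beforehand and use independent randomness.
\end{definition}

A \emph{$(C,\alpha,\beta)$-agnostic learner} for $\cF$ takes i.i.d.\ samples from an arbitrary distribution $P$ on $\bR$. With probability at least $1-\beta$ it returns a distribution $\widehat P$, not necessarily in $\cF$, with $d_{\mathrm{TV}}(\widehat P,P)\le C\inf_{F\in\cF}d_{\mathrm{TV}}(F,P)+\alpha$.

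\begin{definition}[Discretization]
For $R,\delta>0$ let $D=\lceil2R/\delta\rceil+2$, $c_0=-R-\delta$, $c_D=R+\delta$, and $c_j=-R+\min\{(j-1)\delta,2R\}$ for $0<j<D$. The bins are $B_1=(-\infty,-R)$, $B_D=[R,\infty)$, and $B_j=[c_{j-1},c_j)$ for the other $j$. Put
\[
\Disc_{R,\delta}(P)=\sum_{j=1}^DP(B_j)\operatorname{Unif}[c_{j-1},c_j),\qquad
\DE_{R,\delta}(\cF)=\sup_{F\in\cF}\|\Disc_{R,\delta}(F)-F\|_1 .
\]
\end{definition}

\begin{definition}[Piecewise polynomials]
The class $\cP_{s,d}$ consists of the nonnegative integrable functions that are polynomials of degree at most $d$ on each of at most $s$ intervals partitioning $\bR$. Put $\PA_{s,d}(\cF)=\sup_{F\in\cF}\inf_{p\in\cP_{s,d}}\|p-F\|_1$.
\end{definition}

We write $\log_+x=\max\{1,\log x\}$ and reserve the symbols
\[
r=d+1,\qquad k=sr,\qquad \lambda=\log_+\min\{1/\alpha,\,D/k\}.
\]

\section{Main results and contributions}\label{sec:results}

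Suppose that $\DE_{R,\delta}(\cF)+\PA_{s,d}(\cF)=O(\alpha)$. The main theorem of \cite{AAS26} gives a $(10,O(\alpha),\beta)$-agnostic learner for $\cF$ with
\begin{equation}\label{eq:old}
n=\Theta\left(\frac{s^2(d+1)^2}{\eps^2\alpha^2}\,\log^2D\,\log\frac D\beta\right)
\end{equation}
users. To our knowledge this is the best earlier bound. We improve both the sample size and the factor.

\begin{theorem}[Informal version of~\ref{thm:main}]
For every fixed $\gamma>0$, such a class has a polynomial-time, non-interactive $\eps$-LDP $(2+\gamma,O(\alpha),\beta)$-agnostic learner with
\[
n=O\left(\frac{s^2(d+1)\bigl(d+\lambda+\log(1/\beta)\bigr)}{\eps^2\alpha^2}\,\log_+\frac Dk\right).
\]
\end{theorem}

This is always smaller than \eqref{eq:old} by a factor $\Omega(\log D)$. For constant $\beta$, the saving is $\Omega(\log^2D)$ when $\alpha$ is constant or $d\ge\log(1/\alpha)$. Chan, Diakonikolas, Servedio and Sun \cite{CDSS14b} showed that no finite sample size gives a factor below $2$, even for two-piece histograms and without privacy. The sample size cannot be improved either.

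\begin{theorem}[Informal version of~\ref{thm:lower}]
Let $s\ge6$, and let $1/\alpha$ and $D/k$ exceed a constant. Any non-interactive $\eps$-LDP method with the above guarantee, for $\beta=0.1$ and any agnostic factor, needs
$\Omega\bigl(\frac{s^2(d+1)(d+\lambda)}{\eps^2\alpha^2}\log\frac Dk\bigr)$ users on some such class.
\end{theorem}

For $d=0$ the hard distributions are themselves histograms. Thus learning $s$-piece histograms on $D$ bins, in the realizable or the agnostic setting, takes
\[
\Theta\left(\frac{s^2}{\eps^2\alpha^2}\,\log\frac Ds\,\log\min\Bigl\{\frac1\alpha,\frac Ds\Bigr\}\right)
\]
users. The last factor does not appear for distributions with $s$ atoms \cite{AKLS21}.

\begin{theorem}[Mixtures, informal version of~\ref{thm:mixtures}]
Consider mixtures of $m$ components with means in $[-R,R]$ and standard deviations in $[\sigma_{\min},\sigma_{\max}]$, and let $\Gamma=(R+\sigma_{\max})/\sigma_{\min}$. Factor $2+\gamma$ is attained with $\widetilde O\bigl(\frac{m^2}{\eps^2\alpha^2}\log_+\frac\Gamma m\bigr)$ users for Gaussian components and $\widetilde O\bigl(\frac{m^2}{\eps^2\alpha^3}\log_+\frac\Gamma m\bigr)$ users for log-concave components.
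\end{theorem}

In this paper $\widetilde O$ hides powers of $\log(2/\alpha)$ only. The corresponding bounds in \cite{AAS26} have $\log^3(2\Gamma)$. When $\sigma_{\max}\le R$ and $\Gamma/m$ exceeds a constant, their Gaussian mixture lower bound is $\Omega(m^2\log(\Gamma/m)/(\eps^2\alpha^2))$, so our dependence on $m$ and $\Gamma$ is exact there.

Two features of \cite{AAS26} are not retained. Our running time is a larger polynomial, and our output is a histogram with polynomially many bins rather than a member of $\cP_{O(s),d}$. We also make no claim that the dependence on $\gamma$ or $\beta$ is optimal.

\section{Related work}\label{sec:related}

The learner of \cite{AAS26} estimates the whole CDF in Kolmogorov distance with the hierarchical mechanism of Cormode, Kulkarni and Srivastava \cite{CKS19}. It then calls the non-private learner of Acharya, Diakonikolas, Li and Schmidt \cite{ADLS17}. A prefix is a sum of up to $\log_2 D$ noisy counts, and accurate CDF estimation is known to cost at least a squared logarithm \cite{ENU20,LCH26}. We keep the randomizer of \cite{CKS19}, apart from omitting its top levels, but never estimate a CDF.

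Our fitting step adapts several non-private ideas. Starting from intervals of small mass and then using linear and dynamic programming is the approach of \cite{CDSS14a}. Allowing extra pieces, so that those containing a breakpoint have small error, comes from \cite{ADLS17}. Diakonikolas, Li and Schmidt \cite{DLS18} compare histograms on dyadic test sets. Bousquet, Kane and Moran \cite{BKM19} obtain factor $2$ by finding a distribution that is nearly as close as $P$ to every candidate. Hao, Jain, Orlitsky and Ravindrakumar \cite{HJOR22} do this for piecewise polynomials by adding a histogram correction on a mesh that is finer near the ends of each piece. We use their correction, and Lemma~\ref{lem:mesh} is a dyadic version of their mesh lemma.

Top-down pruning of a tree is standard for locally private heavy hitters \cite{BNST17}, and pooling evidence along a path is familiar from noisy search \cite{FRPU94}. We use both to limit the running time. The token optimization of Section~\ref{sec:partition}, which makes the number of intervals independent of $D$, appears to be new.

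Our lower bound uses the $\chi^2$ method of \cite{DJW18,ACT20}, in which the perturbation may be chosen after the randomizers. The principle that different resolutions share one information budget is also central to the work of Liu, Chang and Hu \cite{LCH26} on smooth densities under weaker losses.

\section{Preliminaries}\label{sec:prelim}

For a function $g$ and a set $J$, write $g(J)=\int_Jg$ and $\|g\|_J=\int_J|g|$. As in \cite{AAS26}, running time is measured on a real RAM.

We work in coordinates where bin $j$ is $[j-1,j)$; Appendix~\ref{app:main} gives the change of variables. Let $N$ be the least power of two with $N\ge D$. Let $f$ be the density on $[0,N)$ that equals $P(B_j)$ on $[j-1,j)$ for $j\le D$ and vanishes elsewhere.

A \emph{dyadic interval} of depth $\ell\ge0$ is a set $[iN2^{-\ell},(i+1)N2^{-\ell})$ with $0\le i<2^\ell$. It may be shorter than a bin. Let $k_0$ be the largest power of two with $k_0\le\min\{k,N\}$. The \emph{nodes} are the dyadic intervals of length between $1$ and $N/k_0$. Under inclusion they form a forest of $k_0$ complete binary trees. Its leaves are the unit intervals, and its number of levels is
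\[
L=1+\log_2(N/k_0)=O(\log_+(D/k)).
\]

\subsection{Locally private dyadic frequencies}\label{sec:randomizer}

Identify a node $v$ of depth $\ell$ with the $\ell$-bit string of its index, and let $\chi_\rho(v)=(-1)^{\langle\rho,v\rangle}$ for $\rho\in\{0,1\}^\ell$. User $u$ draws $\ell_u$ uniformly from the $L$ depths of the forest and $\rho_u$ uniformly from $\{0,1\}^{\ell_u}$. Let $v_u$ be the node of depth $\ell_u$ containing the user's bin. The user sets $Z_u=\chi_{\rho_u}(v_u)$ with probability $e^\eps/(e^\eps+1)$, sets $Z_u=-\chi_{\rho_u}(v_u)$ otherwise, and reports $(\ell_u,\rho_u,Z_u)$. This is an $\eps$-local randomizer, since $(\ell_u,\rho_u)$ does not depend on the input and $Z_u$ is a randomized response.

Let $\theta=(e^\eps-1)/(e^\eps+1)\in[\eps/4,1]$. For a batch of $n_0$ users and a node $v$ of depth $\ell$, define
\[
Y(v)=\frac L{n_0\theta}\sum_{u:\,\ell_u=\ell}Z_u\chi_{\rho_u}(v),\qquad \xi(v)=Y(v)-f(v),\qquad \sigma^2=\frac L{n_0\theta^2}.
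\]
Each $Y(v)$ is computed on demand in $O(n_0)$ time. We need only one property of the noise.

\begin{lemma}[Noise bound]\label{lem:noise}
Let $a$ be a vector indexed by the nodes, whose restriction to each level has $\ell_1$ norm at most $\sigma^{-2}$. Then $\bE\exp\langle a,\xi\rangle\le\exp(\sigma^2\|a\|_2^2)$.
\end{lemma}

We extend $Y$ to all dyadic intervals. If $I$ is a union of roots, $Y(I)$ is the sum of their estimates. If $I$ lies inside a leaf $v$, then $Y(I)=|I|\,Y(v)$. The error $\xi(I)=Y(I)-f(I)$ obeys the same two rules.

\subsection{Dyadic meshes for polynomials}

An exact dyadic decomposition of an interval can need $\Omega(\log D)$ parts. For testing polynomials it is harmless to leave both ends uncovered, and then $O(r)$ parts suffice.

\begin{lemma}[Dyadic mesh]\label{lem:mesh}
Let $\zeta\in(0,1]$ and let $J\subseteq[0,N)$ be an interval. There is a family $\Pi(J)$ of at most $160r/\zeta$ disjoint dyadic intervals in $J$ with the following property. Writing
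\[
E_Jg=\sum_{I\in\Pi(J)}\frac{g(I)}{|I|}\mathbf 1_I ,
\]
we have $\|q-E_Jq\|_J\le\zeta\|q\|_J$ for every polynomial $q$ of degree at most $d$. For rational inputs, $\Pi(J)$ is computable in time polynomial in $r/\zeta$ and the input length.
\end{lemma}

The operator $E_J$ uses only values on dyadic intervals, so we may also apply it to $Y$ and $\xi$. Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{Locally private partitioning into light cells}\label{sec:partition}

Fix an integer $M\ge1$ and put $\tau=1/M$. We want to cut $[0,N)$ at integers into $O(M+k)$ \emph{cells} of mass about $\tau$ or less. Cells of length one are exempt, since $f$ is constant on them. We call the other cells \emph{long}.

Our sample size allows a ratio $\tau/\sigma$ that does not grow with $D$. At this noise level, a single long branch may contain many nodes whose error exceeds $\tau$. We therefore fit all counts together. Algorithm~\ref{alg:partition} places tokens on nodes, each standing for mass $\tau$, and cuts where the resulting subforest changes.

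For an integer $w$, the \emph{window} of a node consists of the node and its $w-1$ nearest ancestors, provided these exist. A node is \emph{blocked} if it has a window and the average of $Y$ over that window is below $2\tau$.

\begin{algorithm}[ht]
\caption{Partition into light cells}\label{alg:partition}
\begin{algorithmic}[1]
\State Set $w=\lceil\log_2(LM+k)\rceil$. Working down from the roots, list the set $T$ of nodes with no blocked proper ancestor. Abort once more than $2\cdot4^w$ nodes are found.
\State Place at most $2M$ tokens on nodes of $T$, allowing several on one node, so as to maximize
\[
\Phi=\sum_{v\in T}\ \sum_{i=1}^{h(v)}\bigl(Y(v)-(i+1)\tau\bigr),
\]
where $h(v)$ is the number of tokens on $v$ and its descendants.
\State Mark the roots, the nodes carrying a token, and the nodes whose two children both have $h>0$.
\State Cut at the endpoints of every marked node and at the midpoint of every marked non-leaf.
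\end{algorithmic}
\end{algorithm}

\begin{theorem}[Light partition]\label{thm:partition}
Let $\eta,\beta\in(0,1)$ and suppose $\sigma^{-2}\ge4M^2\log\frac{24+2k/M}{\eta\beta}$. Algorithm~\ref{alg:partition} runs in time polynomial in $n_0,M,k,L$. With probability at least $1-\beta$ it returns at most $3k+12M$ cells such that, for every $j$, any $j$ long cells have total $f$-mass at most $10j/M+\eta$.
\end{theorem}

The idea is as follows. If $\tau h(v)$ is far from $f(v)$, a token can be moved along a path so that, without noise, $\Phi$ gains at least $\tau$ at every node of the path. There are only exponentially many paths of a given length from $v$, and this linear gain outweighs the noise on all of them. As $h$ and $f$ are both monotone along branches, it is enough to apply this argument at $O(M+k)$ nodes determined by $f$. Appendix~\ref{app:partition} gives the proof.

\section{Sample-optimal LDP agnostic piecewise polynomial learner}\label{sec:learner}

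We split the users in advance into two batches. The first gives a partition $\cQ$ into cells. The second gives fresh estimates $Y$, to which we fit a density.

A \emph{block} is a nonempty union of consecutive cells. Fix $\zeta\le1/18$ with $1/\zeta$ an integer, and take all meshes with this parameter. For a block $J$ and a polynomial $q$, define
\[
\err(J,q)=\sum_{I\in\Pi(J)}|Y(I)-q(I)|,\qquad
\Err(J,q)=\max_{\text{blocks }J'\subseteq J}\err(J',q),\qquad
\nu(J)=\sum_{I\in\Pi(J)}|\xi(I)| .
\]

\begin{algorithm}[ht]
\caption{Fitting from dyadic estimates}\label{alg:fit}
\begin{algorithmic}[1]
\State For each block $J$, find a polynomial $q_J$ of degree at most $d$ minimizing $\Err(J,\cdot)$.
\State Give $J$ cost $0$ if it is a single cell, and cost $\Err(J,q_J)$ otherwise.
\State Partition $[0,N)$ into at most $S=6s/\zeta$ blocks so that the largest cost is minimal.
\State \Return the function $G$ that equals $q_J+E_J(Y-q_J)$ on each block $J$ of this partition.
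\end{algorithmic}
\end{algorithm}

\begin{proposition}[Deterministic fitting guarantee]\label{prop:fit}
Suppose that $\sum_J\nu(J)\le\nu$ for every family of at most $2S$ disjoint blocks. Let $p$ be a polynomial of degree at most $d$ on each of at most $2s$ blocks partitioning $[0,N)$. Then
\[
\|G-p\|_1+\Bigl|\int G-1\Bigr|\le(1+18\zeta)\|f-p\|_1+3\nu .
\]
\end{proposition}

Since the bound includes the error in total mass, normalizing $G$ will cost nothing in the agnostic factor. The union bound needed for the hypothesis depends on the number of cells, and not otherwise on $D$. Combining these facts with Theorem~\ref{thm:partition} gives our main result, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\eps,\gamma\in(0,1]$, $\alpha,\beta\in(0,1)$ and $R,\delta>0$, and let $s\ge1$ and $d\ge0$ be integers. There is a non-interactive $\eps$-LDP algorithm that takes
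\[
n=O\left(\frac{s^2(d+1)\bigl(d+\lambda+\log(1/\beta)\bigr)}{\gamma^4\eps^2\alpha^2}\,\log_+\frac Dk\right)
\]
i.i.d.\ samples from an arbitrary distribution $P$ on $\bR$ and outputs a probability density $\widehat P$. With probability at least $1-\beta$, every class $\cF$ of distributions satisfies
\[
\|\widehat P-P\|_1\le(2+\gamma)\OPT+\alpha+2\DE_{R,\delta}(\cF)+3\PA_{s,d}(\cF),
\]
where $\OPT=\inf_{F\in\cF}\|F-P\|_1$. Each user sends $O(\log D)$ bits, and the running time is polynomial in $s$, $d+1$, $1/\alpha$, $1/\eps$, $1/\gamma$, $\log D$ and $\log(2/\beta)$.
\end{theorem}

\section{LDP agnostic learning of Gaussian and log-concave mixtures}\label{sec:mixtures}

Let $R\ge0$, $0<\sigma_{\min}\le\sigma_{\max}$ and $\Gamma=(R+\sigma_{\max})/\sigma_{\min}$. Call a density \emph{bounded-parameter} if its mean is in $[-R,R]$ and its standard deviation is in $[\sigma_{\min},\sigma_{\max}]$. Known approximation bounds turn Theorem~\ref{thm:main} into the following statement; see Appendix~\ref{app:mixtures}.

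\begin{theorem}\label{thm:mixtures}
Mixtures of $m$ bounded-parameter Gaussians have a polynomial-time, non-interactive $\eps$-LDP $(2+\gamma,\alpha,\beta)$-agnostic learner with
\[
n=O\left(\frac{m^2}{\gamma^4\eps^2\alpha^2}\,\log\frac2\alpha\,\log\frac2{\alpha\beta}\,\log_+\frac\Gamma{m\alpha}\right).
\]
Mixtures of $m$ bounded-parameter log-concave densities have such a learner with
\[
n=\widetilde O\left(\frac{m^2}{\gamma^4\eps^2\alpha^3}\,\log\frac2\beta\,\log_+\frac\Gamma m\right).
\]
\end{theorem}

\appendix

\section{Omitted proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We have $\langle a,Y\rangle=\sum_uW_u$ for the i.i.d.\ variables
\[
W_u=\frac L{n_0\theta}\,Z_u\sum_{v\text{ of depth }\ell_u}a_v\chi_{\rho_u}(v).
\]
Given the sample and $(\ell_u,\rho_u)$, the mean of $Z_u$ is $\theta\chi_{\rho_u}(v_u)$. Also $\bE_\rho[\chi_\rho(v)\chi_\rho(v')]=\mathbf 1\{v=v'\}$ for nodes of equal depth. Hence
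\[
\bE W_u=\frac1{n_0}\sum_va_vf(v),\qquad \bE W_u^2=\frac{\sigma^2\|a\|_2^2}{n_0}.
\]
Since $L/(n_0\theta)=\theta\sigma^2$, the hypothesis gives $|W_u|\le1$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get $\bE\exp(W_u-\bE W_u)\le\exp(\bE W_u^2)$. Multiplying over the users proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mesh}]
Rescale so that $J$ has endpoints $\pm1$, and keep the name ``dyadic'' for the images of dyadic intervals. We may assume $\|q\|_J=1$.

\emph{Two polynomial inequalities.} We first show
\begin{equation}\label{eq:poly}
\sup_J|q|\le\frac\pi2r^2,\qquad\int_{-1}^1|q'(x)|\sqrt{1-x^2}\,dx\le6r .
\end{equation}
The $L_1$ Bernstein inequality states that $\int_{-\pi}^\pi|g'|\le r\int_{-\pi}^\pi|g|$ for trigonometric polynomials $g$ of degree at most $r$ \cite[Chapter~4]{DL93}. Apply it to the odd function $g(\phi)=q(\cos\phi)\sin\phi$ and to $g'$. Since $\int_0^\pi|g|=1$, we get $\int_0^\pi|g'|\le r$ and $\int_0^\pi|g''|\le r^2$.

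As $g(0)=g(\pi)=0$, the derivative $g'$ has a zero in $[0,\pi]$, so $|g'|\le r^2$ on that interval. Thus $|g(\phi)|\le r^2\min\{\phi,\pi-\phi\}\le\frac\pi2r^2\sin\phi$, which is the first inequality. Use this bound within distance $1/r$ of $0$ and $\pi$, and use $\sin\phi\ge2/(\pi r)$ elsewhere. This gives $\int_0^\pi|q(\cos\phi)|\,d\phi\le\pi r+\frac\pi2r$. Finally,
\[
q'(\cos\phi)\sin^2\phi=q(\cos\phi)\cos\phi-g'(\phi),
\]
so the integral in \eqref{eq:poly} is at most $(\frac{3\pi}2+1)r\le6r$.

\emph{The mesh.} Let $c=\zeta/(8r)$ and $\varrho(x)=1-|x|$. Call a dyadic $I\subseteq J$ \emph{admissible} if $|I|\le c\inf_I\sqrt\varrho$. Let $\Pi(J)$ consist of the maximal admissible intervals that meet $\{\varrho\ge4c^2\}$. They are disjoint.

Suppose $\varrho(x)\ge4c^2$, so that $c\sqrt{\varrho(x)}\le\varrho(x)/2$. Some dyadic interval containing $x$ has length in $(\frac c4\sqrt{\varrho(x)},\frac c2\sqrt{\varrho(x)}]$. On it $\varrho\ge\frac34\varrho(x)$, so it is admissible. Hence $x$ lies in some $I\in\Pi(J)$, and $\frac c4\sqrt{\varrho(x)}<|I|\le\varrho(x)/2$. On this $I$ we have $\varrho\le\frac32\varrho(x)$, so $\int_I\varrho^{-1/2}\ge c/5$. Since $\int_J\varrho^{-1/2}=4$, we obtain $|\Pi(J)|\le20/c=160r/\zeta$. The mesh can be computed from left to right, by bisecting down to the largest admissible interval that contains the first uncovered point of $\{\varrho\ge4c^2\}$.

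\emph{The error.} For $I\in\Pi(J)$, admissibility and $\varrho(x)\le1-x^2$ give
\[
\|q-E_Jq\|_I\le|I|\int_I|q'|\le c\int_I|q'(x)|\sqrt{1-x^2}\,dx.
\]
The uncovered part of $J$ has length at most $8c^2$. By \eqref{eq:poly}, the total error is at most $6rc+4\pi r^2c^2=\frac34\zeta+\frac\pi{16}\zeta^2\le\zeta$.
\end{proof}

\section{Proof of the partition theorem from Section~\ref{sec:partition}}\label{app:partition}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
The algorithm examines $O((LM+k)^2)$ nodes. The tokens can be placed by dynamic programming: for each $v\in T$ and $j\le2M$, compute the best contribution of the subtree of $v$ subject to $h(v)=j$, and then combine the roots. This takes $O(|T|M^2)$ operations. At most $2M$ nodes carry a token and at most $2M$ have tokens in both child subtrees. So at most $k+4M$ nodes are marked, and there are at most $3k+12M$ cells. It remains to rule out an abort and to bound the masses.

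Put $\kappa=\tau^2/(4\sigma^2)\ge\log24$ and $\mu=\tau/(2\sigma^2)$. Let $\pi$ be a set of $j$ nodes with at most two in each level. Since $2\mu\le\sigma^{-2}$, Lemma~\ref{lem:noise} gives, for any fixed signs,
\begin{equation}\label{eq:drift}
\bE\exp\Bigl(\mu\sum_{u\in\pi}\bigl(\pm\xi(u)-\tau\bigr)\Bigr)\le\exp\bigl(j(\mu^2\sigma^2-\mu\tau)\bigr)=e^{-\kappa j}.
\end{equation}
Call a node $v$ \emph{heavy} if $f(v)\ge\tau$, and \emph{light} otherwise.

\paragraph{Step 1: the explored set.}
At most $k+LM\le2^w$ nodes are roots or heavy. Let $U$ consist of these nodes and their descendants at most $w$ levels below them. Then $|U|\le2\cdot4^w$. Let $\mathcal E_1$ be the event that the average of $\xi$ lies in $(-\tau,\tau)$ on the window of every node of $U$ that has one. By \eqref{eq:drift} and Markov's inequality, $\mathcal E_1$ fails with probability at most $4(4e^{-\kappa})^w\le16e^{-\kappa}$.

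Assume $\mathcal E_1$. A node of mass at least $3\tau$ is not blocked, and neither is any of its ancestors. So $T$ contains every node of mass at least $3\tau$. Now let $v\notin U$, and let $x$ be its lowest ancestor that is a root or heavy. Then $v$ has a proper ancestor $y\in U$ exactly $w$ levels below $x$. The window of $y$ consists of light nodes, so $y$ is blocked. Hence $T\subseteq U$ and the algorithm does not abort.

\paragraph{Step 2: checkpoints.}
Let $g(v)=\lfloor f(v)/\tau\rfloor$. The value of $g$ at a node is at least the sum of its values at the children. Join a heavy node to a child if they have the same value of $g$; the other child is then light. This divides the heavy nodes into descending chains, which we call \emph{runs}. Along a run, $f$ varies by less than $\tau$.

The bottom node of a run either has two heavy children, or its value of $g$ strictly exceeds the sum over its children. There are at most $M$ nodes of the first kind, since the minimal heavy nodes are disjoint and so number at most $M$. There are at most $M$ of the second kind, since the differences are nonnegative integers with total $\sum_{\text{roots}}g\le M$. So there are at most $2M$ runs. Let $\cK$ consist of the roots and the top and bottom nodes of all runs. It depends only on $f$, and $|\cK|\le k+4M$.

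A \emph{route} from $v$ is a set of nodes of one of two types:
\begin{itemize}
\item a descending chain starting at $v$;
\item an ascending chain starting at $v$, possibly followed by a descending chain that starts at the sibling of its highest node.
\end{itemize}
Each type has at most $2^{j-1}$ routes with $j$ nodes, and a route has at most two nodes in each level. Define
\[
\Xi(v)=\max\Bigl\{0,\ \max_{\text{routes }\pi\text{ from }v}\ \sum_{u\in\pi}\bigl(|\xi(u)|-\tau\bigr)\Bigr\}.
\]
Use $\max\{0,x\}\le e^{\mu x}/\mu$ and sum \eqref{eq:drift} over routes and signs. As $1/\mu=\tau/(2\kappa)$,
\[
\bE\,\Xi(v)\le\frac\tau{2\kappa}\sum_{j\ge1}(4e^{-\kappa})^j\le2\tau e^{-\kappa}.
\]
Let $\mathcal E_2$ be the event $\sum_{z\in\cK}\Xi(z)\le\eta$. By Markov's inequality it fails with probability at most $(8+2k/M)e^{-\kappa}/\eta$. By the assumption on $\sigma$, both events hold with probability at least $1-\beta$. We assume them from now on; the rest of the proof is deterministic.

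\paragraph{Step 3: moving one token.}
Set $h=0$ outside $T$, and let $\ex(v)=\tau h(v)-f(v)$. We claim that every node satisfies
\begin{equation}\label{eq:excess}
-3\tau-\Xi(v)\le\ex(v)\le\Xi(v).
\end{equation}
We use three observations.
\begin{enumerate}
\item[(i)] Decreasing $h(u)$ by one changes $\Phi$ by $\ex(u)+\tau-\xi(u)$. Increasing $h(u)$ by one changes $\Phi$ by $-\ex(u)-2\tau+\xi(u)$.
\item[(ii)] If a non-leaf $u$ carries no token, then $\ex(u)$ is the sum of $\ex$ over its two children.
\item[(iii)] If $\ex(u)>0$, there is a descending chain from $u$ to a node carrying a token, with $\ex>0$ throughout. This follows from (ii), since a leaf with $\ex>0$ carries a token.
\end{enumerate}

Suppose $\ex(v)>0$, and let $\pi$ be the chain given by (iii). Move a token from the end of $\pi$ to the parent of $v$, or delete it if $v$ is a root. This decreases $h$ by one exactly on $\pi$. By optimality,
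\[
0\ge\sum_{u\in\pi}\bigl(\ex(u)+\tau-\xi(u)\bigr)\ge\ex(v)-\Xi(v),
\]
which proves the upper bound. Summing it over the roots shows that at most $(1+\eta)M<2M$ tokens are used. So adding a token is also allowed.

Now suppose $\ex(v)<-3\tau$. Then $f(v)>3\tau$, so $v\in T$. Climb through the ancestors $v=u_1,u_2,\dots$ and stop at the first $u_j$ such that $u_j$ is a root, or its parent carries a token, or its sibling has $\ex>0$. By (ii), $\ex(u_i)\le\ex(v)$ for all $i\le j$.

Put a token on $v$. In the first case use a new token. In the second take it from the parent of $u_j$. In the third take it from the end of the chain $\pi'$ that (iii) gives for the sibling. Let $\pi'=\emptyset$ in the first two cases. The move increases $h$ by one on $u_1,\dots,u_j$, decreases it by one on $\pi'$, and changes nothing else. These nodes form a route from $v$, so optimality gives
\[
0\ge\sum_{i\le j}\bigl(-\ex(u_i)-2\tau+\xi(u_i)\bigr)+\sum_{u\in\pi'}\bigl(\ex(u)+\tau-\xi(u)\bigr)\ge-\ex(v)-3\tau-\Xi(v).
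\]
This proves \eqref{eq:excess}.

\paragraph{Step 4: passing to checkpoints.}
For a set $\mathcal N$ of nodes, write $\Xi[\mathcal N]=\sum_{z\in\mathcal N\cap\cK}\Xi(z)$. We derive two bounds.
\begin{enumerate}
\item[(a)] If $h(x)=0$, then $f(x)\le4\tau+\Xi[\{z:z\subseteq x\}]$.
\item[(b)] If $y\subseteq x$ are heavy and $h(x)=h(y)$, then $f(x)-f(y)\le5\tau+\Xi[\{z:y\subseteq z\subseteq x\}]$.
\end{enumerate}
For (a) we may assume that $x$ is heavy. Let $z$ be the bottom of its run. Then $h(z)=0$, so \eqref{eq:excess} gives $f(x)\le\tau+f(z)\le4\tau+\Xi(z)$.

For (b) we may assume that $x$ and $y$ lie in different runs. Let $x'$ be the bottom of the run of $x$, and $y'$ the top of the run of $y$. Every node of a run other than the bottom has only one heavy child, so $y\subseteq y'\subsetneq x'\subseteq x$. By monotonicity $h(x')=h(y')$. Hence
\[
f(x)-f(y)\le2\tau+f(x')-f(y')=2\tau+\ex(y')-\ex(x')\le5\tau+\Xi(x')+\Xi(y').
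\]

\paragraph{Step 5: the cells.}
We assign a region $V_u$ to each unmarked child $u$ of a marked node. If $h(u)=0$, let $V_u=u$. Otherwise descend from $u$, always to the unique child with $h>0$, until the first marked node $u^*$, and let $V_u=u\setminus u^*$. The function $h$ is constant on this chain and vanishes on the subtrees that hang off it above $u^*$.

The regions and the marked leaves cover $[0,N)$, as one sees from the smallest marked node containing a given point. Each region is a union of cells, and each marked leaf is a cell. So every long cell lies in a region.

Let $\mathcal N_u$ be the set of nodes $z\subseteq u$ whose nearest marked proper ancestor is the parent of $u$. These sets are disjoint for different $u$. We claim
\begin{equation}\label{eq:region}
f(V_u)\le10\tau+\Xi[\mathcal N_u].
\end{equation}
This is trivial if $u$ is light. It follows from (a) if $h(u)=0$, and from (b) if $h(u)>0$ and $u^*$ is heavy. In the remaining case, let $y$ be the last heavy node on the chain from $u$ to $u^*$. One child of $y$ is a light node of the chain, and the other child $y'$ has $h(y')=0$. Thus $f(u)\le(f(u)-f(y))+\tau+f(y')$. Applying (b) to the first term and (a) to the last, which involve disjoint subsets of $\mathcal N_u$, gives \eqref{eq:region}.

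Any $j$ long cells lie in at most $j$ regions. By \eqref{eq:region} and $\mathcal E_2$, their mass is at most $10j\tau+\eta$.
\end{proof}

\section{Proof of the main theorem from Section~\ref{sec:learner}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:fit}]
Let $\Delta=\|f-p\|_1+\nu$. Call a block \emph{clean} if it lies within one piece of $p$. A clean block satisfies $\err(J,p)\le\|f-p\|_J+\nu(J)$. Applying this to the sub-blocks that attain the maxima in $\Err$, we get
\begin{equation}\label{eq:clean}
\sum_J\Err(J,p)\le\Delta\qquad\text{for every family of at most $2S$ disjoint clean blocks.}
\end{equation}

\emph{The largest cost.} Let $t$ be the largest cost in the chosen partition. We show that $t\le t_0:=\zeta\Delta/(2s)$. Scan each piece of $p$ from left to right, adding cells to the current block $J$. As soon as $\Err(J,p)>t_0$, close $J$ and start a new block. By \eqref{eq:clean}, fewer than $2s/\zeta$ blocks are closed. Split the last cell off each closed block. Together with at most $2s$ unclosed blocks, this gives a partition into at most $4s/\zeta+2s\le S$ blocks, each of cost at most $t_0$.

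\emph{One clean block.} Define $\cL_J(g)=\|g-p\|_J+|\int_J(g-f)|$. This is subadditive when $J$ is split, and $\cL_J(g)\le\cL_J(g')+2\|g-g'\|_J$. Our goal is to bound $\cL_{[0,N)}(G)$.

Let $J$ be clean and let $q$ have degree at most $d$. By Lemma~\ref{lem:mesh},
\[
\|q-p\|_J\le2\|E_J(q-p)\|_J\le2\err(J,q)+2\err(J,p).
\]
Let $g=q+E_J(Y-q)$ and $g_0=p+E_J(f-p)$, and let $J^\circ$ be the union of $\Pi(J)$. Then
\[
\cL_J(g_0)\le\|f-p\|_{J^\circ}+\Bigl|\int_{J\setminus J^\circ}(p-f)\Bigr|\le\|f-p\|_J .
\]
Also $g-g_0=(q-p)-E_J(q-p)+E_J\xi$, so $\|g-g_0\|_J\le\zeta\|q-p\|_J+\nu(J)$. Therefore
\begin{equation}\label{eq:block}
\cL_J\bigl(q+E_J(Y-q)\bigr)\le\|f-p\|_J+2\nu(J)+4\zeta\bigl(\err(J,q)+\err(J,p)\bigr).
\end{equation}

\emph{Summing over the partition.} If a chosen block $J$ is clean, then $\err(J,q_J)\le\Err(J,q_J)\le\Err(J,p)$. So \eqref{eq:block} gives
\[
\cL_J(G)\le\|f-p\|_J+2\nu(J)+8\zeta\Err(J,p).
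\]
If $J$ is not clean, it has at least two cells, so $\Err(J,q_J)\le t$. Split it at the breakpoints of $p$ into clean blocks $J'$. As $\|G-q_J\|_J=\err(J,q_J)\le t$, we have $\cL_J(G)\le2t+\sum_{J'}\cL_{J'}(q_J)$. Likewise $\|E_{J'}(Y-q_J)\|_{J'}\le t$, so \eqref{eq:block} gives
\[
\cL_{J'}(q_J)\le\|f-p\|_{J'}+2\nu(J')+4\zeta\Err(J',p)+4t .
\]
At most $2s$ chosen blocks are not clean, and they split into at most $4s$ parts. These parts and the clean chosen blocks number at most $S+2s\le2S$. Summing, and using \eqref{eq:clean} and $t\le t_0$,
\[
\cL_{[0,N)}(G)\le\|f-p\|_1+2\nu+8\zeta\Delta+20st\le\|f-p\|_1+2\nu+18\zeta\Delta .
\]
Since $18\zeta\le1$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each user applies the randomizer of Section~\ref{sec:randomizer} once, so the protocol is non-interactive $\eps$-LDP. We first construct a density $\widehat f$ on $[0,N)$ such that, with probability at least $1-\beta$,
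\begin{equation}\label{eq:core}
\|\widehat f-p\|_1\le(1+\gamma)\|f-p\|_1+\alpha\qquad\text{for all }p\in\cP_{s,d}.
\end{equation}
Use two batches of $n_0$ users, with $n_0$ the least integer for which
\begin{equation}\label{eq:sigma}
\sigma^{-2}=\frac{n_0\theta^2}L\ge C\,\frac{s^2r\,(r+\lambda+\log(1/\beta))}{\gamma^4\alpha^2},
\end{equation}
where $C$ is a large universal constant. Since $\lambda\ge1$, this is the stated sample size. Put $\zeta=1/\lceil18/\gamma\rceil$ and $\nu=\alpha/9$.

\paragraph{The partition.}
If $D\le k/\alpha$, let $\cQ$ consist of all $N$ unit intervals. Otherwise $\lambda=\log_+(1/\alpha)$, and we run Algorithm~\ref{alg:partition} on the first batch with $M=\lceil180s/\alpha\rceil$. If it aborts, we output a uniform density. By \eqref{eq:sigma} and $k/M\le r$, Theorem~\ref{thm:partition} applies with $\eta=\alpha/18$ and failure probability $\beta/2$. In both cases, with probability at least $1-\beta/2$,
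\begin{equation}\label{eq:Q}
\text{any $s$ or fewer long cells have mass at most $\alpha/9$},\qquad\log(1+|\cQ|/s)=O(r+\lambda).
\end{equation}
Condition on such a $\cQ$, and run Algorithm~\ref{alg:fit} on the second batch.

\paragraph{The noise.}
Let $K=320Sr/\zeta+k=O(sr/\gamma^2)$. Fix at most $2S$ disjoint blocks and a sign for each interval of their meshes. These intervals are disjoint. By the rules that extend $\xi$ to dyadic intervals, the signed sum of their errors equals $\langle a,\xi\rangle$ for a vector $a$ on the nodes with $\|a\|_\infty\le1$ and $\|a\|_1\le K$. In particular $\|a\|_2^2\le K$. Lemma~\ref{lem:noise} applies to $\frac\nu{2K\sigma^2}a$ and gives
\[
\Pr[\langle a,\xi\rangle>\nu]\le\exp\bigl(-\nu^2/(4K\sigma^2)\bigr).
\]
A family of disjoint blocks is determined by its set of first cells and its set of last cells. So there are at most $\binom{|\cQ|+2S}{2S}^2\,2^K$ choices of blocks and signs. By \eqref{eq:Q}, the logarithm of this number is $O(s(r+\lambda)/\gamma^2)$. By \eqref{eq:sigma} and a union bound, the hypothesis of Proposition~\ref{prop:fit} holds except with probability $\beta/2$. Assume that it holds.

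\paragraph{Aligning the breakpoints.}
Fix $p\in\cP_{s,d}$. Both $f$ and $\widehat f$ vanish outside $[0,N)$, so it suffices to prove \eqref{eq:core} with all norms restricted to $[0,N)$. Let $B$ be the union of the cells that have a breakpoint of $p$ in their interior. There are fewer than $s$ of them. Define $p'=p$ outside $B$, $p'=f$ on the unit cells in $B$, and $p'=0$ on the long cells in $B$. Then $p'$ has at most $2s$ pieces, all of them blocks, and $\|f-p'\|_B\le\alpha/9$ by \eqref{eq:Q}. Hence
\[
\|p-p'\|_1\le\|f-p\|_B+\alpha/9,\qquad\|f-p'\|_1\le\|f-p\|_{[0,N)\setminus B}+\alpha/9 .
\]
Proposition~\ref{prop:fit}, applied to $p'$, now gives
\begin{equation}\label{eq:G}
\|G-p\|_1+\Bigl|\int G-1\Bigr|\le(1+\gamma)\|f-p\|_1+\frac{2\alpha}3 .
\end{equation}

\paragraph{Making a density.}
Proposition~\ref{prop:fit} applied to the zero function gives $\|G\|_1\le3$. To avoid computing roots of polynomials, we first flatten $G$. On each of its polynomial pieces, apply the operator of Lemma~\ref{lem:mesh} with parameter $1/\lceil18/\alpha\rceil$. The result is a step function $H$ with $\|H-G\|_1\le\alpha/6$. So \eqref{eq:G} holds for $H$ with $\alpha$ in place of $2\alpha/3$.

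Let $H_+$ and $H_-$ be the positive and negative parts of $H$. Let $\widehat f=H_+/\int H_+$, or the uniform density if $\int H_+=0$. In both cases
\[
\|\widehat f-H_+\|_1=\Bigl|\int H_+-1\Bigr|\le\Bigl|\int H-1\Bigr|+\int H_- .
\]
Since $p\ge0$, we also have $\|H_+-p\|_1=\|H-p\|_1-\int H_-$. Adding these proves \eqref{eq:core}.

\paragraph{Returning to the original coordinates.}
Let $\Psi:\bR\to\bR$ be the increasing bijection with $\Psi(c_j)=j$ that is affine on each of $(-\infty,c_{D-2}]$, $[c_{D-2},c_{D-1}]$ and $[c_{D-1},\infty)$. Pushing measures forward by $\Psi$ preserves $L_1$ distances, sends $\widetilde P=\Disc_{R,\delta}(P)$ to $f$, and sends $\cP_{s,d}$ into $\cP_{s+2,d}$. Run the whole protocol with $s+2$ in place of $s$, which changes only constants, and let $\widehat P$ be the pull-back of $\widehat f$. Then $\|\widehat P-p\|_1\le(1+\gamma)\|\widetilde P-p\|_1+\alpha$ for all $p\in\cP_{s,d}$.

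Let $F\in\cF$. The map $\Disc_{R,\delta}$ is a Markov kernel and so contracts $L_1$ distances. Hence $\|\widetilde P-p\|_1\le\|P-F\|_1+\DE_{R,\delta}(\cF)+\|F-p\|_1$, and
\begin{align*}
\|\widehat P-P\|_1&\le\|\widehat P-p\|_1+\|p-F\|_1+\|F-P\|_1\\
&\le(2+\gamma)\|F-P\|_1+\alpha+2\DE_{R,\delta}(\cF)+3\|F-p\|_1 .
\end{align*}
Taking the infimum over $p$ and then over $F$ gives the error bound.

\paragraph{Running time.}
There are $O(k/\alpha)$ cells and so $O(k^2/\alpha^2)$ blocks. Minimizing $\Err(J,\cdot)$ is a linear program in the coefficients of $q$, with one extra variable for each absolute value and one for the maximum. After scaling $Y$ and $q$ by $\theta$, its data are rationals of polynomial bit length, so it is solvable in polynomial time. The partition in Algorithm~\ref{alg:fit} is found by dynamic programming over the number of cells covered and the number of blocks used. The other steps take polynomial time by Lemma~\ref{lem:mesh} and Theorem~\ref{thm:partition}.
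\end{proof}

\section{Omitted proof from Section~\ref{sec:mixtures}}\label{app:mixtures}

\begin{proof}[Proof of Theorem~\ref{thm:mixtures}]
We use three known facts, valid for every $\eta\in(0,1)$.
\begin{enumerate}
\item Let $R'=R+\sigma_{\max}(1+\log(4/\eta))$ and $\delta=2R'/\lceil8R'/(\eta\sigma_{\min})\rceil$. The bounded-parameter log-concave densities, which include the bounded-parameter Gaussians, have $\DE_{R',\delta}\le\eta$ \cite{AAS26}.
\item Gaussians have $\PA_{3,d}\le\eta$ for some $d=\Theta(\log(2/\eta))$. Log-concave densities have $\PA_{s_\eta,1}\le\eta$ for some $s_\eta\le\eta^{-1/2}\operatorname{polylog}(2/\eta)$ \cite{CDSS14a}.
\item Passing to mixtures of $m$ components does not increase either error, provided the number of pieces is multiplied by $m$ \cite{AAS26}.
\end{enumerate}
Take $\eta=\alpha/3$ and apply Theorem~\ref{thm:main} with accuracy $\eta$ and grid $(R',\delta)$. The $L_1$ error is at most $(2+\gamma)\OPT+2\alpha$, which is the required total variation guarantee. The grid has $D=O(\Gamma\log(2/\alpha)/\alpha)$ bins, and $\lambda=O(\log(2/\alpha))$. For Gaussians, $s=3m$ and $d=\Theta(\log(2/\alpha))$, so $D/k=O(\Gamma/(m\alpha))$. For log-concave components, $s=ms_\eta$ and $d=1$, so $\log_+(D/k)=\widetilde O(\log_+(\Gamma/m))$. Substituting gives both bounds.
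\end{proof}

\section{Lower bound for LDP learning of piecewise polynomials}\label{app:lower}

A non-interactive protocol divides its information among about $\log(D/k)$ scales, so some scale receives little of it. We place a uniform distribution at that scale and perturb it on $\Theta(s)$ short segments. The learner must find each segment and recover $\Theta(d+1)$ signs inside it. These two tasks account for the factor $d+\lambda$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $A\ge1$ there is $c>0$ such that the following holds. Let $\eps\in(0,1]$, $s\ge6$, $d\ge0$ and $0<\alpha\le c$, and let $R,\delta$ be such that $D\ge k/c$. There is a finite class $\cF$ with $\DE_{R,\delta}(\cF)=0$ and $\PA_{s,d}(\cF)\le\alpha$ with this property: a non-interactive $\eps$-LDP algorithm that achieves $\|\widehat P-P\|_1\le A\alpha$ with probability at least $0.9$ for every $P\in\cF$ needs
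\[
n\ge c\,\frac{s^2(d+1)(d+\lambda)}{\eps^2\alpha^2}\,\log\frac Dk .
\]
If $d=0$, then $\cF\subseteq\cP_{s,0}$.
\end{theorem}

Since $A$ is arbitrary, the bound applies to every guarantee of the form in Theorem~\ref{thm:main}, whatever constants multiply its four error terms.

\begin{proof}
We need a form of Jackson's theorem. For a universal $C_0\ge1$ and every $d$, there is an even nonnegative trigonometric polynomial $K_d$ of degree at most $d$ with $\int_{-\pi}^\pi K_d=1$ and $\int_{-\pi}^\pi|y|K_d(y)\,dy\le C_0/r$ \cite[Chapter~7]{DL93}. Let $g\ge0$ be a step function on $[-1,1]$ whose jumps have total size $V$. The convolution of $g(\cos\phi)$ with $K_d$ equals $q(\cos\phi)$ for a polynomial $q$ of degree at most $d$ that is nonnegative on $[-1,1]$. Translating $g(\cos\phi)$ by $y$ changes it by at most $2V|y|$ in $L_1(-\pi,\pi)$, so $\|g-q\|_{[-1,1]}\le C_0V/r$. After rescaling to any interval $J$, we get a polynomial $q\ge0$ on $J$ with
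\begin{equation}\label{eq:jackson}
\|g-q\|_J\le C_0|J|V/r .
\end{equation}

\paragraph{The class.}
Put $a=8A\alpha$. Let $b$, $t$, $B$ and $N'$ be the largest powers of two with
\[
3b+3\le s,\qquad t\le\max\Bigl\{1,\frac r{32C_0A}\Bigr\},\qquad B\le\min\Bigl\{\frac1a,\sqrt{\frac Dk}\Bigr\},\qquad N'\le D-3 .
\]
For small enough $c$ we have $b\ge s/12$, $r/(64C_0A)\le t\le r$, $N'\ge D/4$ and $\log B\ge\max\{32,\lambda/4\}$. The bins $B_2,\dots,B_{N'+1}$ have equal width; rescale their union to $[0,1)$. For a dyadic subinterval $I$ of $[0,1)$, let $\psi_I$ equal $1/|I|$ on the left half of $I$, $-1/|I|$ on the right half, and $0$ elsewhere. The Haar functions $|I|^{1/2}\psi_I$ are orthonormal.

Call an integer $\ell$ a \emph{scale} if $bBt\le2^\ell\le N'/2$. Since $bt\le k$, the number of scales is
\[
L'=\log_2\frac{N'}{bBt}\ge\frac12\log_2\frac Dk-2=\Omega\Bigl(\log\frac Dk\Bigr).
\]
A \emph{frame} at scale $\ell$ is a dyadic interval $W$ of length $bBt2^{-\ell}$. Divide it into $b$ equal \emph{groups}, each group into $B$ equal \emph{segments}, and each segment into $t$ equal \emph{slots}. A \emph{configuration} $\omega$ selects one segment in each group, and a sign $\omega_I$ for every slot $I$ of the selected segments. Let $U_W$ be the uniform density on $W$, and put
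\[
P_{W,\omega}=U_W+\frac a{bt}\sum_{I\text{ selected}}\omega_I\psi_I .
\]
The perturbation has integral zero and height $aB/|W|\le1/|W|$, so this is a density. Let $\cF$ consist of all $P_{W,\omega}$, over all scales and frames. Its members are constant on bins and supported in $[-R,R)$, so $\DE_{R,\delta}(\cF)=0$.

If $t=1$, as is the case when $d=0$, then $P_{W,\omega}$ is a histogram with at most $3b+3\le s$ pieces. If $t>1$, approximate it on each selected segment $J$ using \eqref{eq:jackson}, with $V\le4at/(b|J|)$. This gives a member of $\cP_{s,d}$ within distance $4C_0at/r\le\alpha$. Thus $\PA_{s,d}(\cF)\le\alpha$.

\paragraph{A frame with little information.}
Fix a protocol. All densities considered are constant on bins, so we may replace each randomizer by its average over each bin. Let $\mu_u$ be the law of the report of user $u$ on the first bin. By privacy, the law of the report on input $x$ has a density $1+\phi_{u,z}(x)\in[e^{-\eps},e^\eps]$ with respect to $\mu_u(dz)$. Define the quadratic form
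\[
\cI(g)=\sum_{u=1}^n\bE_{z\sim\mu_u}\Bigl(\int_0^1\phi_{u,z}(x)g(x)\,dx\Bigr)^2 .
\]
The reports are independent, and KL divergence is at most $\chi^2$ divergence. Hence the KL divergence of the transcript under $P_{W,\omega}$ from the transcript under $U_W$ is at most $e\cdot\cI(P_{W,\omega}-U_W)$.

Bessel's inequality, applied to each $\phi_{u,z}$, gives
\[
\sum_{\text{scales }\ell}2^{-\ell}\sum_{|I|=2^{-\ell}}\cI(\psi_I)\le n(e^\eps-1)^2\le3n\eps^2 .
\]
So at some scale the average of $\cI(\psi_I)$ is at most $3n\eps^2/L'$. The frames at this scale partition $[0,1)$, so the same bound holds for the average over the slots of some frame $W$. Fix this frame, write $P_\omega=P_{W,\omega}$, and draw $\omega$ uniformly. The random signs cancel all cross terms, and each of the $bBt$ slots is selected with probability $1/B$. The mutual information between $\omega$ and the transcript therefore satisfies
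\begin{equation}\label{eq:info}
\mathsf I\le e\,\bE_\omega\cI(P_\omega-U_W)=\frac{ea^2}{b^2t^2B}\sum_{\text{slots }I}\cI(\psi_I)\le\frac{3e\,a^2n\eps^2}{btL'} .
\end{equation}

\paragraph{The information needed.}
For a fixed configuration $\omega'$, we have $\|P_\omega-P_{\omega'}\|_1=\frac{2a}b\sum_{i=1}^bX_i$. Here $X_i=1$ if the two configurations select different segments in group $i$, and otherwise $X_i$ is the fraction of signs in that segment on which they differ. The $X_i$ are independent, and Hoeffding's inequality gives $\Pr[X_i\le1/4]\le e^{-t/8}/B$.

If the distance is at most $2A\alpha=a/4$, then $\sum_iX_i\le b/8$, so at least $b/2$ of the $X_i$ are at most $1/4$. Since $B\ge16$, this has probability at most
\[
2^b\bigl(e^{-t/8}/B\bigr)^{b/2}\le e^{-H},\qquad H:=\frac{b(t+\log B)}{16}\ge2 .
\]
By the triangle inequality, any fixed distribution is within $A\alpha$ of $P_\omega$ with probability at most $e^{-H}$. Apply data processing to the event of success, comparing the joint law of $(\omega,\widehat P)$ with the product of its marginals. This gives Fano's inequality in the form $\mathsf I\ge0.9H-\log2\ge H/2$. Together with \eqref{eq:info},
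\[
n\ge\frac{b^2t\,(t+\log B)\,L'}{96e\,a^2\eps^2}.
\]
Substituting the bounds on $b$, $t$, $\log B$ and $L'$, and decreasing $c$ if necessary, completes the proof.
\end{proof}

\end{document}
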